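# A Short Proof of the Approximation Bound for Two-Stage Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods speed up Fisher linear discriminant analysis (LDA) by projecting the data onto a small subspace and running LDA there. Tu, Zhang, Wang and Qian (2014) bounded the resulting loss in the LDA objective when the subspace contains the centered class means. Their proof relies on the optimality of the second stage, the inverse of an auxiliary scatter matrix, and an eigenvalue inequality for the trace of a product. In this paper we prove the same theorem, with the same hypotheses and constants, without any of these three ingredients. We observe that the second stage computes an exact factorization of the matrix of centered class means, and we take the norm of this factorization. The same identity shows that the bound holds for each discriminant direction separately.

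## 1. Introduction

Fisher linear discriminant analysis (LDA) looks for a few linear features whose between-class scatter is large relative to their total scatter. On high-dimensional data such as images and documents, the total scatter matrix is often singular and expensive to decompose. Two-stage methods, including PCA+LDA (Belhumeur et al., 1997) and LDA/QR (Ye & Li, 2005), deal with this by reducing the dimension first.

Tu et al. (2014) quantified what such a reduction costs. Their main theorem says that if the first stage retains the centered class means, then the LDA objective drops by at most an explicit factor. This guarantee is the basis of their SVD-QR-LDA algorithm. Later work has given guarantees for other approximations, such as iterative sketching for regularized discriminant analysis (Chowdhury et al., 2019). For the two-stage theorem itself, the original proof is the only one we know of.

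In this paper we derive the theorem from one matrix identity and the elementary inequality $\|MN\|_F\le\|M\|_2\|N\|_F$. The theorem belongs to Tu et al., as does the observation that leads from its first inequality to its second. Our contribution is the proof of the first inequality, where the work lies. The tools are classical. Turning a range inclusion into a factorization is the idea of Douglas's lemma (Douglas, 1966), and our factor is the minimum-norm solution of a linear system (Penrose, 1956). Connections between LDA and least squares are also well established (Zhang et al., 2010; Lee & Kim, 2015).

Section 2 recalls LDA and its two-stage version. Section 3 states the theorem and compares the two proofs, Section 4 gives a case of equality, and Section 5 concludes. The proof of the theorem is in Appendix A.

## 2. Fisher Discriminant Analysis

In this section we describe the algorithms that the theorem concerns, in the notation of Tu et al. (2014). We write $\mathcal R(\cdot)$ for the column space, $\dagger$ for the Moore–Penrose inverse, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A reduced SVD keeps only the nonzero singular values, in decreasing order.

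### 2.1. Linear Discriminant Analysis

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ have mean $\mathbf c$ and fall into $m$ classes, the $j$-th of size $n_j$ and mean $\mathbf c_j$. Put

$$
H_t=\frac1{\sqrt n}\,[\mathbf x_1-\mathbf c,\dots,\mathbf x_n-\mathbf c],\qquad
H_b=\frac1{\sqrt n}\,[\sqrt{n_1}(\mathbf c_1-\mathbf c),\dots,\sqrt{n_m}(\mathbf c_m-\mathbf c)].
$$

The total and between-class scatter matrices are $S_t=H_tH_t^T$ and $S_b=H_bH_b^T$, and both may be singular. The LDA objective of a transformation $G$ is

$$
J(G)=\operatorname{trace}\big((G^TS_tG)^{-1}G^TS_bG\big).
$$

Let $q=\operatorname{rank}(H_b)$. We take $q\ge1$, since otherwise there is no discriminant direction. The $j$-th column of $H_b$ is $n_j^{-1/2}$ times the sum of the columns of $H_t$ in class $j$, so

$$
\mathcal R(H_b)\subset\mathcal R(H_t).\tag{1}
$$

The exact LDA solution $G^*$ is defined by the following algorithm.

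**Algorithm 1** LDA by two SVDs (Ye, 2005)

1. Take the reduced SVD $H_t=U_t\Sigma_tV_t^T$.
2. Form $B=\Sigma_t^{-1}U_t^TH_b$, which has rank $q$ by (1).
3. Take the reduced SVD $B=P_q\Sigma_qQ_q^T$.
4. Output $G^*=U_t\Sigma_t^{-1}P_q$.

Substitution gives

$$
(G^*)^TS_tG^*=I_q,\qquad (G^*)^TH_b=P_q^TB=\Sigma_qQ_q^T,\tag{2}
$$

and hence the familiar value of the objective,

$$
J(G^*)=\|(G^*)^TH_b\|_F^2=\operatorname{trace}(\Sigma_q^2)=\|B\|_F^2.\tag{3}
$$

### 2.2. Two-Stage Methods

The first stage selects $Z\in\mathbb R^{p\times r}$ with orthonormal columns. The second stage runs Algorithm 1 on the pair $(Z^TH_t,\,Z^TH_b)$, which inherits (1). Marking the matrices of this run with tildes, we have

$$
Z^TH_t=\tilde U\tilde\Sigma\tilde V^T,\qquad \tilde B=\tilde\Sigma^{-1}\tilde U^TZ^TH_b.\tag{4}
$$

If the run outputs $\tilde G$, the two-stage solution is $\hat G^Z=Z\tilde G$. By the definition of $J$, the number $J(Z\tilde G)$ is the objective of the reduced pair at $\tilde G$. So (3), applied to that pair, reads

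$$
J(\hat G^Z)=\|\tilde B\|_F^2.\tag{5}
$$

LDA/QR chooses $\mathcal R(Z)=\mathcal R(H_b)$. SVD-QR-LDA enlarges this space by leading left singular vectors of $H_t$.

## 3. Methodology

In this section we state the theorem and the identity behind our proof. We then compare the proof with the original one and record a refinement.

### 3.1. Theoretical Analysis

**Theorem 1** (Tu et al., 2014) *Let $Z\in\mathbb R^{p\times r}$ have orthonormal columns, and suppose that $\mathcal R(H_b)\subset\mathcal R(Z)$. Then*

$$
J(\hat G^Z)\ \ge\ \frac{J(G^*)}{\|(G^*)^TZZ^TH_t\|_2^2}\ \ge\ \frac{J(G^*)}{\|H_t^\dagger ZZ^TH_t\|_2^2}.
$$

The idea is as follows. The centered class means are linear combinations of the centered data. The projection $ZZ^T$ fixes these means, so they are also linear combinations of the projected data. The second stage has in fact already computed suitable coefficients:

$$
H_b=(ZZ^TH_t)(\tilde V\tilde B).\tag{6}
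$$

By (5), the coefficient matrix $\tilde V\tilde B$ has squared Frobenius norm $J(\hat G^Z)$. By (3), the left side has squared Frobenius norm $J(G^*)$ once it is multiplied by $(G^*)^T$. Taking norms therefore compares the two objectives, and the matrix standing between them is $(G^*)^TZZ^TH_t$.

### 3.2. Comparison with the Original Proof

Both proofs start from (2) and (3). Tu et al. (2014, Appendix A) then reach the first inequality in four steps.

1. They use the fact that LDA maximizes the reduced objective to replace $\hat G^Z$ by the trial matrix $ZZ^TG^*$.
2. They express $J(G^*)-J(ZZ^TG^*)$ through the inverse of $(G^*)^TZZ^TS_tZZ^TG^*$. The existence of this inverse is left implicit. It follows from $S_t\succeq S_b$ and the hypothesis on $Z$.
3. They apply the cited inequality $\operatorname{trace}(MN)\le\sum_i\lambda_i(M)\lambda_i(N)$ for symmetric matrices with ordered eigenvalues.
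4. They bound each eigenvalue by the largest one and rearrange.

Step 3 could be replaced by a more elementary trace estimate, but the optimality theorem for LDA and the auxiliary inverse would remain. Identity (6) replaces all four steps. It involves only matrices that the two stages already provide, and we never use that Algorithm 1 maximizes anything.

### 3.3. Generalization to Individual Directions

Since (6) is an identity between matrices, we may compare singular values instead of Frobenius norms. Let $\mathbf g_i^*$ and $\hat{\mathbf g}_i$ be the $i$-th columns of $G^*$ and $\hat G^Z$. For a single column, $J(\mathbf g)$ is the Fisher ratio $\mathbf g^TS_b\mathbf g/\mathbf g^TS_t\mathbf g$.

**Proposition 1** *Under the hypotheses of Theorem 1, $\hat G^Z$ has $q$ columns, and*

$$
J(\hat{\mathbf g}_i)\ \ge\ \frac{J(\mathbf g_i^*)}{\|(G^*)^TZZ^TH_t\|_2^2}\qquad\text{for } i=1,\dots,q.
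$$

Thus the guarantee persists when only the leading discriminant directions are kept. The proof is in Appendix B, and Theorem 1 does not depend on it.

## 4. An Example

Both inequalities of Theorem 1 are equalities for LDA/QR on every two-class problem with distinct class means. In that case $H_b=\mathbf z\mathbf h^T$ for a unit vector $\mathbf z$, and $Z=\mathbf z$. The two-stage solution is a multiple of $\mathbf z$, and $V_tB=H_t^\dagger H_b$, so

$$
J(\hat G^Z)=\frac{\|\mathbf h\|_2^2}{\|H_t^T\mathbf z\|_2^2},\qquad
J(G^*)=\|H_t^\dagger\mathbf z\|_2^2\,\|\mathbf h\|_2^2 .
$$

Since $\|H_t^\dagger\mathbf z\mathbf z^TH_t\|_2=\|H_t^\dagger\mathbf z\|_2\|H_t^T\mathbf z\|_2$, the two ends of the chain in Theorem 1 coincide.

## 5. Conclusion

We have proved the two-stage approximation theorem of Tu et al. (2014) by factoring $H_b$ through the projected data and taking norms. The argument allows singular scatter matrices in both stages, and it needs neither the optimality of LDA nor an eigenvalue inequality. The factorization also extends the bound to each discriminant direction.

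## References

Belhumeur, P. N., Hespanha, J., and Kriegman, D. J. Eigenfaces vs. Fisherfaces: Recognition using class specific linear projection. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19(7):711–720, 1997.

Chowdhury, A., Yang, J., and Drineas, P. Randomized iterative algorithms for Fisher discriminant analysis. In *Conference on Uncertainty in Artificial Intelligence*, 2019. arXiv:1809.03045.

Douglas, R. G. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17:413–415, 1966.

Horn, R. A. and Johnson, C. R. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

Lee, K. and Kim, J. On the equivalence of linear discriminant analysis and least squares. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 29(1), 2015.

Penrose, R. On best approximate solutions of linear matrix equations. *Proceedings of the Cambridge Philosophical Society*, 52:17–19, 1956.

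Tu, B., Zhang, Z., Wang, S., and Qian, H. Making Fisher discriminant analysis scalable. In *Proceedings of the 31st International Conference on Machine Learning*, PMLR 32(2):964–972, 2014.

Ye, J. Characterization of a family of algorithms for generalized discriminant analysis on undersampled problems. *Journal of Machine Learning Research*, 6:483–502, 2005.

Ye, J. and Li, Q. A two-stage linear discriminant analysis via QR-decomposition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(6):929–941, 2005.

Zhang, Z., Dai, G., Xu, C., and Jordan, M. I. Regularized discriminant analysis, ridge regression and beyond. *Journal of Machine Learning Research*, 11:2199–2228, 2010.

## A. Proof of Theorem 1

The matrix $\tilde U\tilde U^T$ projects onto $\mathcal R(Z^TH_t)$, so it fixes $Z^TH_b$ by (1). The projection $ZZ^T$ fixes $H_b$ by hypothesis. Substituting (4), we obtain identity (6):

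$$
ZZ^TH_t\,\tilde V\tilde B=Z\,\tilde U\tilde U^TZ^TH_b=ZZ^TH_b=H_b .
$$

Multiply by $(G^*)^T$ and take norms. By (3), (5) and $\|\tilde V\tilde B\|_F=\|\tilde B\|_F$,

$$
J(G^*)=\|(G^*)^TZZ^TH_t\,\tilde V\tilde B\|_F^2\ \le\ \|(G^*)^TZZ^TH_t\|_2^2\;J(\hat G^Z).
$$

Since $J(G^*)>0$, the spectral norm is nonzero, and the first inequality follows.

For the second, $(G^*)^T=(V_tP_q)^TH_t^\dagger$ and $V_tP_q$ has orthonormal columns, so

$$
\|(G^*)^TZZ^TH_t\|_2\le\|H_t^\dagger ZZ^TH_t\|_2 .\qquad\blacksquare
$$

## B. Proof of Proposition 1

We use the standard inequality $\sigma_i(MN)\le\|M\|_2\,\sigma_i(N)$, where $\sigma_i$ denotes the $i$-th largest singular value (Horn & Johnson, 1991, Section 3.3).

Since $H_b=ZZ^TH_b$, the matrix $Z^TH_b$ has rank $q$, so $\hat G^Z$ has $q$ columns. Applying (2) to each run of Algorithm 1 gives $J(\mathbf g_i^*)=\sigma_i(B)^2$ and $J(\hat{\mathbf g}_i)=\sigma_i(\tilde B)^2$. By (2) and (6),

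$$
\sigma_i(B)=\sigma_i\big((G^*)^TH_b\big)=\sigma_i\big((G^*)^TZZ^TH_t\,\tilde V\tilde B\big)\le\|(G^*)^TZZ^TH_t\|_2\;\sigma_i(\tilde B).
$$

Squaring completes the proof. $\blacksquare$
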